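# Convergence of Cache-enabled Local Updates: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

CELU-VFL trains vertically partitioned models with gradients estimated from cached statistics. Its main theorem (Fu et al., PVLDB 2022) asserts an $O(1/\sqrt T)$ rate whenever each estimate makes a bounded acute angle with the mini-batch gradient. **That theorem is false as stated, so it has no proof at full strength.** We give an instance that satisfies all of its assumptions and keeps a fixed positive gradient norm under every choice of step sizes.

We then prove two replacements by short, elementary arguments. First, under the original assumptions and with rescaled steps, the claimed rate holds up to an additive floor, which our counterexample attains exactly. Second, if a bounded-staleness assumption replaces the sampling and angle assumptions, the claimed rate holds with a constant step size and no floor.

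## 1 Introduction

In vertical federated learning (VFL), parties holding different features of the same instances must exchange activations and derivatives to compute a gradient. CELU-VFL [1] reduces this traffic by caching the statistics of $W$ mini-batches of size $B$ and using each for up to $R$ updates. The mini-batch gradient $g_t$ is thereby replaced with a biased estimate $\tilde g_t$. Fu et al. claim that $\cos(\tilde g_t,g_t)\ge\rho>0$ suffices to retain the rate of stochastic gradient descent (SGD).

**(Motivation)** The obstacle to proving this claim is that the angle is measured against a noisy vector. When the full gradient is small, $g_t$ consists mostly of sampling noise. An estimate can then keep the noise, discard the full gradient, and still make a small angle with $g_t$.

**(Summary of Contributions)**

- We refute Theorem 1 of [1] and locate the error in its proof (Section 3.1).
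- We determine the exact error floor under its assumptions (Section 3.2). The proof uses one expansion of a square, the second moment of a sample mean, and the descent inequality. It needs no concentration bound and no separate treatment of the workset.
- We recover the claimed rate under a staleness assumption that also allows mini-batches to be reused (Section 3.3).

The counterexample concerns the implication stated in the theorem. It does not contradict the experiments of [1].

## 2 Preliminaries

### 2.1 Setting

Let $N\ge2$, and consider
$$
f(\theta)=\frac1N\sum_{k=1}^N f_k(\theta),\qquad
g_t=\frac1B\sum_{k\in\mathcal B_t}\nabla f_k(\theta_t),\qquad
\theta_{t+1}=\theta_t-\eta_t\tilde g_t\in\mathbb R^d .
$$
The output $\bar\theta_T$ is uniform on $\theta_0,\dots,\theta_{T-1}$. The hypotheses of [1] are as follows.

**Assumption 1.** At each step:

1. *(Uniform sampling)* Given the past, the workset is a uniform subset of $WB$ instances, and $\mathcal B_t$ is a uniform $B$-subset of it.
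2. *(Correct direction)* $\cos(\tilde g_t,g_t)\ge\rho$ for a constant $\rho\in(0,1]$.

**Assumption 2.**

1. *(Lipschitz)* Every $\nabla f_k$ is $L$-Lipschitz.
2. *(Bounded moment)* $\mathbb E\|\nabla f_k(\theta)\|^2\le\sigma^2$ for every $\theta$.
3. *(Global minimum)* $f$ has a minimizer $\theta^*$.

Our upper bounds need the moment condition only on average over $k$. Our counterexamples satisfy it for every $k$. We use the following notation:

- $h_t=\nabla f(\theta_t)$ is the full gradient.
- $F=f(\theta_0)-f(\theta^*)$ is the initial gap. We take $F,L,\sigma>0$, the other cases being trivial.
- $A_T=\mathbb E\|\nabla f(\bar\theta_T)\|^2=\frac1T\sum_{t<T}\mathbb E\|h_t\|^2$, with the expectation over all randomness.
- $\kappa=\frac{N-B}{B(N-1)}\le\frac1B$ is the variance factor of a mini-batch.

### 2.2 The Published Statement

Theorem 1 of [1] asserts that under Assumptions 1 and 2, a suitable step size gives, with probability at least $1-\delta$,
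$$
A_T\le O\big(\sqrt{\Delta/T}\big),\qquad
\Delta=\frac{L^2\log(2d/\delta)}{B}\Big(1+\frac1W\Big)+\sigma^2(2-\rho).
\tag{1}
$$
Since $\Delta\ge\sigma^2$, any bound $A_T=O(\sigma/\sqrt T)$ implies (1), with no failure probability. Since $\Delta$ does not depend on $T$, (1) forces $A_T\to0$ on each fixed instance.

## 3 Analysis

All proofs are in Appendix A. For $r\in(0,1]$, define
$$
\Phi(r)=\frac{\kappa(1-r^2)}{r^2+\kappa(1-r^2)}\,\sigma^2
\;\le\;\frac{1-r^2}{r^2}\cdot\frac{\sigma^2}{B}.
$$

### 3.1 Counterexamples

**Theorem 1.** *There are instances, independent of $T$, that satisfy Assumptions 1 and 2, have $\|\tilde g_t\|\le\|g_t\|\le\sigma$, and behave as follows.*

1. *For any $L,\sigma>0$, any $\rho\in(0,1)$, and any $N,W,B$ with $N\ge WB$ and $N>B$, there is an instance on which*
$$\|\nabla f(\theta_t)\|^2=\Phi(\rho)>0$$
*for every $t$, every sample path, and every choice of step sizes, including adaptive ones.*
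2. *For $\rho=1$, there is an instance on which $A_T\ge1/2$ for every $T$ and every constant step size.*

Part 1 holds surely, so it refutes (1) however the probability and the expectation there are interpreted.

***Remark.*** The published proof fails at the following step. With $e_t=\tilde g_t-h_t$, smoothness gives
$$
f(\theta_{t+1})\le f(\theta_t)-\Big(\eta-\frac{L\eta^2}2\Big)\|h_t\|^2+\frac{L\eta^2}2\|e_t\|^2+(L\eta^2-\eta)\langle e_t,h_t\rangle .
$$
The appendix of [1] continues with the coefficients $L\eta^2-\frac32\eta$ and $L\eta^2-\frac12\eta$. These result from replacing $\langle e_t,h_t\rangle$ by its upper bound $\frac12(\|e_t\|^2+\|h_t\|^2)$. The replacement is invalid for $0<\eta<1/L$, where the inner product has a negative coefficient.

### 3.2 Convergence under the Angle Condition

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\gamma=\sqrt{2F/(L\sigma^2T)}$. Choose the step sizes and the number $r$ in either of two ways.*

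1. *(Rescaled steps) Take $\eta_t=\gamma\|g_t\|/\|\tilde g_t\|$ and $r=\rho$.*
2. *(Constant steps) If $\alpha\|g_t\|\le\|\tilde g_t\|\le\beta\|g_t\|$ for constants $0<\alpha\le\beta$, take $\eta_t=\gamma/\beta$ and $r=\rho\alpha/\beta$.*

*Then, for every $T\ge1$,*
$$
A_T\le\frac\sigma r\sqrt{\frac{8LF}{T}}+\Phi(r).
$$

***Remark.*** By Theorem 1(1), no step-size rule can lower the floor $\Phi(\rho)$. For fixed $\rho$, $B$ and $N$, and with adaptive steps allowed, (1) therefore holds on all instances **if and only if $\rho=1$ or $B=N$**. In the remaining cases, Theorem 2(1) still gives (1) over the finite horizon
$$T\le \frac{LF\rho^2B^2}{(1-\rho^2)^2\sigma^2},$$
where $\Phi(\rho)\le(\sigma/\rho)\sqrt{LF/T}$. In both statements the hidden constant is $O(\sqrt{LF}/\rho)$.

The rescaled step uses $\|g_t\|$, which a party does not know during a local update. Its purpose is to identify the best guarantee that the assumptions permit. Theorem 1(2) shows that constant steps cannot achieve this guarantee in general.

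The workset size does not appear, because a uniform subset of a uniform subset is uniform. Under Assumption 1, enlarging $W$ does not change the variance of $g_t$.

### 3.3 Convergence under Bounded Staleness

Assumption 1 misses two features of caching. The error of a stale estimate shrinks with the step size, and a reused mini-batch is correlated with the current iterate. The next assumption captures both. For an integer $\tau\ge0$, write
$$
t'=\max\{t-\tau,0\},\qquad D_t=\sum_{s=t'}^{t-1}\|\theta_{s+1}-\theta_s\| .
$$

**Assumption 3.** There are constants $\tau$ and $K$ such that, at each step:

1. *(Lagged sampling)* Given $\theta_{t'}$, the batch $\mathcal B_t$ is a uniform $B$-subset of the data.
2. *(Stale error)* $\|\tilde g_t-g_t\|\le KD_t$.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Put $M=L(1+\tau/\sqrt B)$ and $C=(K+2L)\tau$, and use the constant step size $\eta=\sqrt{F/(2M\sigma^2T)}$. Then, for every $T\ge1$,*
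$$
A_T\le\sigma\sqrt{\frac{32MF}{T}}+\min\Big\{\sigma^2,\frac{2C^2F}{MT}\Big\}.
$$
*In particular, (1) holds with a constant depending only on $L,F,K,\tau$.*

***Remark.*** When $\tau\le\sqrt B$, the leading term is at most $8\sigma\sqrt{LF/T}$. The end-to-end experiments of [1] have $\sqrt B=64$ and maximum staleness $WR\le40$.

***Discussion.*** Assumption 3(1) holds if batches are drawn independently and uniformly, are used on a fixed schedule such as round-robin, and are last used at most $\tau$ steps after their first use. For unweighted updates, Assumption 3(2) holds if statistics cached at $\theta_s$, with $t'\le s\le t$, change each instance's gradient by at most $K\|\theta_t-\theta_s\|$.

The instance weights of [1] are $w=\cos(V,V')$, set to zero below $\cos\xi$, where $V$ and $V'$ are the current and cached statistics. For $0<\xi\le90^\circ$,
$$
0\le 1-w\le\frac{1-\cos(V,V')}{1-\cos\xi}\le\frac{2\|V-V'\|}{(1-\cos\xi)\|V\|}.
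$$
An estimate $q$ of a gradient block $p$ satisfies $\|wq-p\|\le\|q-p\|+(1-w)\|p\|$. Thus weighting only enlarges $K$, provided that the statistics are Lipschitz in the parameters and bounded away from zero. Theorem 3 does not cover parties that follow different update schedules.

## 4 Related Works

***Biased SGD.*** The descent argument with a random output iterate is due to Ghadimi and Lan [2]. The closest result to Theorem 2 is that of Ajalloeian and Stich [3], who show that a squared bias of at most $m\|\nabla f\|^2+\zeta^2$ gives a tight floor $\zeta^2/(1-m)$. Our proof is a direct version of their argument, with $m=(1-r^2)(1-\kappa)$ and $\zeta^2=(1-r^2)\kappa\sigma^2$. What we add is the reduction from the angle condition and a finite-sum instance that attains the resulting floor. Hu et al. [4] study errors relative to the stochastic gradient, and Demidovich et al. [5] compare many bias models.

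***Non-convergence.*** Karimireddy et al. [6] show that signSGD can fail by losing the magnitude of the gradient or by always ignoring one direction. Theorem 1 adapts these two mechanisms to the assumptions of [1]. Fatkhullin et al. [7] prove a batch-size-dependent lower bound for a related compressed method. We know of no earlier correction of [1].

***Local updates in VFL.*** FedBCD [8] and Flex-VFL [9] analyze consecutive updates on one mini-batch. Flex-VFL handles reuse by conditioning on the start of the round and bounding the subsequent drift, and it needs only bounded variance. Theorem 3 uses the same idea with a sliding window, which accommodates interleaved batches. The bounded-moment assumption of [1] then reduces the drift estimate to a one-line induction.

## 5 Conclusion

A bounded angle to the mini-batch gradient does not imply the convergence claimed in [1]. With the best step sizes, it guarantees an $O(1/\sqrt T)$ approach to the floor $\Phi(\rho)$, and that floor is exact. The claimed rate does hold when staleness is bounded and the error is controlled by the distance recently traveled.

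## A Proofs

We begin with two standard facts. Throughout, $\|\nabla f\|\le\sigma$ by Jensen's inequality.

**Lemma 4.** *Let Assumption 2 hold.*

*(a) Fix $\theta$, put $h=\nabla f(\theta)$, and let $g$ be the mean of $\nabla f_k(\theta)$ over a uniform $B$-subset. Then $\mathbb Eg=h$ and*
$$\mathbb E\|g\|^2\le(1-\kappa)\|h\|^2+\kappa\sigma^2 .$$
*Hence $\mathbb E\|g\|^2\le\sigma^2$ and $\mathbb E\|g-h\|^2\le\sigma^2/B$.*

*(b) If $\theta_{t+1}=\theta_t-\gamma v_t$ with $\gamma>0$ and $\mathbb E\|v_t\|^2\le S^2$, then*
$$\frac1T\sum_{t<T}\mathbb E\langle h_t,v_t\rangle\le\frac F{\gamma T}+\frac{L\gamma S^2}2 .$$

*Proof.* (a) Unbiasedness follows from symmetry. Let $\mu=\frac1N\sum_k\|\nabla f_k(\theta)\|^2\le\sigma^2$. The mean inner product of two gradients with distinct indices is $(N\|h\|^2-\mu)/(N-1)$, so
$$
\mathbb E\|g\|^2=\frac\mu B+\frac{B-1}B\cdot\frac{N\|h\|^2-\mu}{N-1}=(1-\kappa)\|h\|^2+\kappa\mu .
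$$

(b) Sum the smoothness inequality $\gamma\langle h_t,v_t\rangle\le f(\theta_t)-f(\theta_{t+1})+\frac{L\gamma^2}2\|v_t\|^2$ over $t$, take expectations, and divide by $\gamma T$. ∎

### Proof of Theorem 1

*Part 1.* Let $z_k\in\mathbb R^N$ be the $k$-th standard basis vector minus $\frac1N\mathbf 1$, normalized to unit length. These vectors sum to zero, and distinct ones have inner product $-1/(N-1)$. So the mean $z_{\mathcal B}$ over *any* $B$-subset satisfies
$$\|z_{\mathcal B}\|^2=\frac1B-\frac{B-1}{B(N-1)}=\kappa>0 .$$

Choose $a,b>0$ with $a^2=\Phi(\rho)$ and $a^2+b^2=\sigma^2$. For $\theta=(x,y)\in\mathbb R\times\mathbb R^N$, set
$$
f_k(x,y)=\frac{a^2}L\sin\frac{Lx}a+b\langle z_k,y\rangle,\qquad
\theta_0=0,\qquad
\tilde g_t=(0,\,bz_{\mathcal B_t}),
$$
and sample as in Assumption 1(1).

Each gradient $\nabla f_k=(a\cos(Lx/a),\,bz_k)$ is $L$-Lipschitz and has norm at most $\sigma$. The average $f=(a^2/L)\sin(Lx/a)$ attains its minimum. So Assumption 2 holds.

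No update changes $x$, whatever the step size. Hence $h_t=(a,0)$ and $g_t=(a,bz_{\mathcal B_t})$ for all $t$. This gives $\|\tilde g_t\|\le\|g_t\|$ and
$$
\cos(\tilde g_t,g_t)=\sqrt{\frac{\kappa b^2}{a^2+\kappa b^2}}=\rho ,
$$
because $a^2/b^2=\kappa(1-\rho^2)/\rho^2$. Thus Assumption 1 holds, while $\|h_t\|^2=\Phi(\rho)$ for all $t$.

*Part 2.* Take $d=B=W=1$, $N=2$, $\theta_0=0$, and $f_{1,2}(\theta)=\sin\theta\pm2\theta$. Then $g_t=\cos\theta_t\pm2$. Let $\tilde g_t=\operatorname{sign}(g_t)$. Both assumptions hold with $L=1$, $\sigma=3$ and $\rho=1$, and $|\tilde g_t|\le|g_t|$.

The $\tilde g_t$ are independent fair signs, so $\mathbb E\cos2\theta_t=(\cos2\eta)^t$. Therefore
$$
A_T=\frac1T\sum_{t<T}\mathbb E\cos^2\theta_t=\frac12+\frac1{2T}\sum_{t<T}(\cos2\eta)^t\ge\frac12 ,
$$
since $\sum_{t<T}q^t\ge0$ for every $q\in[-1,1]$. ∎

### Proof of Theorem 2

Put $v_t=\eta_t\tilde g_t/\gamma$. Under either step rule, $\|v_t\|\le\|g_t\|$ and $\langle v_t,g_t\rangle\ge r\|g_t\|^2$. Expanding the square gives $\|g_t-rv_t\|^2\le(1-r^2)\|g_t\|^2$, and hence
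$$
2\langle h_t,\,g_t-rv_t\rangle\le\|h_t\|^2+(1-r^2)\|g_t\|^2 .
$$
Given $\theta_t$, the batch is uniform. Taking expectations and applying Lemma 4(a), with $c=r^2+\kappa(1-r^2)$, yields
$$
c\,\big(\mathbb E\|h_t\|^2-\Phi(r)\big)\le2r\,\mathbb E\langle h_t,v_t\rangle .
$$
Now average over $t$, apply Lemma 4(b) with $S=\sigma$, and use $c\ge r^2$:
$$
A_T-\Phi(r)\le\frac{2r}c\Big(\frac F{\gamma T}+\frac{L\gamma\sigma^2}2\Big)\le\frac\sigma r\sqrt{\frac{8LF}T}. \qquad∎
$$

### Proof of Theorem 3

We have $2C^2F/(MT)=4C^2\eta^2\sigma^2$. If $C\eta>1/2$, the bound therefore follows from $A_T\le\sigma^2$. So assume $C\eta\le1/2$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Let $G_t$ be the mean gradient of the batch $\mathcal B_t$ at $\theta_{t'}$. Then $\|\tilde g_t-G_t\|\le(K+L)D_t$, and $\|G_t\|_{L^2}\le\sigma$ by Lemma 4(a). If $\|\tilde g_s\|_{L^2}\le2\sigma$ for all $s<t$, then
$$
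\|D_t\|_{L^2}\le2\eta\tau\sigma,\qquad \|\tilde g_t\|_{L^2}\le\sigma+2C\eta\sigma\le2\sigma .
$$
By induction, these bounds hold for every $t$.

Split $\tilde g_t=h_t+n_t+b_t$, where $n_t=G_t-h_{t'}$ and $b_t=(\tilde g_t-G_t)+(h_{t'}-h_t)$. By Lemma 4(a), $\mathbb E[n_t\mid\theta_{t'}]=0$ and $\|n_t\|_{L^2}\le\sigma/\sqrt B$. Since $\|h_t-h_{t'}\|\le LD_t$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\langle h_t,n_t\rangle=\mathbb E\langle h_t-h_{t'},n_t\rangle\ge-2L\eta\tau\sigma^2/\sqrt B .
$$
Since $\|b_t\|\le(K+2L)D_t$, we also have
$$
\mathbb E\langle h_t,b_t\rangle\ge-\tfrac12\mathbb E\|h_t\|^2-\tfrac12\mathbb E\|b_t\|^2\ge-\tfrac12\mathbb E\|h_t\|^2-2C^2\eta^2\sigma^2 .
$$
Substituting both estimates into Lemma 4(b), with step size $\eta$ and $S=2\sigma$, gives
$$
A_T\le\frac{2F}{\eta T}+4M\eta\sigma^2+4C^2\eta^2\sigma^2
=\sigma\sqrt{\frac{32MF}T}+\frac{2C^2F}{MT}.
$$
This is the stated bound, because the last term is at most $\sigma^2$. Finally, $\min\{\sigma^2,u\}\le\sigma\sqrt u$ and $\sigma^2\le\Delta$, so (1) follows. ∎
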